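# Extinction and Survival under Sexual Evolution in Dynamic Environments: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural selection in a sexual haploid population acts as the Multiplicative Weight Update (MWU) algorithm in a coordination game. Mehta, Panageas, Piliouras, Tetali and Vazirani [MPP+17] let the game change according to a Markov chain. They proved that the population dies out almost surely if there is no mutation, and has a positive chance of surviving if there is. We give a short, self-contained proof of this theorem. Extinction follows from a one-step drift inequality for mean fitness plus homozygosity. Survival follows from one induction, whose step is the expansion of a square. The proof also improves the survival probability, and it bounds the convergence time of noisy MWU independently of the fitness matrix.

## 1 Introduction

Selection adapts a population to its present environment, at the cost of the diversity it may need in the next one. For a haploid species with two genes, this trade-off can be studied with tools from game theory. The genes are the players, the alleles are their strategies, fitness is the common payoff, and allele frequencies follow MWU [CLPV14]. Mehta *et al.* [MPP+17] combined these dynamics with a small noise and a Markov chain of environments. Their main theorem is the following.

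**Informal Theorem 1:** Suppose that no genotype can sustain itself across all environments. Then a population without mutation goes extinct with probability one. If most alleles are fit on average and the environment changes slowly, a large enough population with mutation survives with positive probability.

We reprove this theorem, with the same threshold on the rate of environmental change and a smaller bound on the probability of extinction. The printed survival bound in [MPP+17] omits a lower bound on the initial population size, without which it is false; Section 8 explains this.

*Convergence time in a static environment:* Extinction occurs because the population becomes monomorphic. The original proof of this fact separates approximate fixed points from other states. It escapes from the former using the ballot theorem and the smallest gap $\gamma$ between two fitness values, and then applies Azuma's inequality to a two-step submartingale. We replace all of this by one inequality. The gap $\gamma$ drops out of both the argument and the bound, which was $O(n\log(n/\epsilon)/(\gamma^4\delta^6))$ for bounded fitness values.

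**Informal Theorem 2:** With $n$ alleles per gene, noise of size $\delta$ and no mutation, the population becomes monomorphic with probability $1-\epsilon$ within $O(n\log(2/\epsilon)/\delta^6)$ generations, for every positive fitness matrix.

*Convergence with mutation:* The third result of [MPP+17] takes a few more lines, so we include it.

**Informal Theorem 3:** In a static environment, the noiseless dynamics converge to the set of equilibria for every mutation rate.

**Organization of the paper.** Section 2 discusses earlier work, Section 3 defines the model, and Section 4 outlines the argument. Sections 5 and 6 prove Theorems 2 and 1, and Section 7 treats Theorem 3. Section 8 compares our hypotheses with the original ones. Three short calculations are in the Appendix.

## 2 Related Work

The Markov model of the environment comes from Wolf, Vazirani and Arkin [WVA05], who studied asexual populations. Mehta, Panageas and Piliouras [MPP15] showed that noiseless sexual evolution in a static environment generically tends to a monomorphic state.

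The only earlier proof of Theorem 1 that we know is in [MPP+17], whose statements we cite by their arXiv numbers. We assume none of its lemmas, but we keep several of its ideas. For extinction, these are waiting for a long stay in one environment and noting that noise preserves expected fitness. For survival, they are the fact that selection does not favor bad alleles, the four-term expansion of fitness after mutation, and accounting for growth one stay at a time. Our new ingredients are the potential in Lemma 5.2 and the invariant in Lemma 6.2.

That selection increases mean fitness is a case of the Baum–Eagon inequality [BE67]. Our Lemma 5.1 is the standard Jensen argument behind the EM algorithm [BPSW70, DLR77]. The bound on the gain by a relative entropy appears, for a related iteration, in Cover [Cov84]. Hofbauer [Hof85] constructed a Lyapunov function for selection with mutation at one locus.

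That random drift increases homozygosity is classical [Wri31]. In continuous time, Imhof [Imh05] and Cauvin, Legacci and Mertikopoulos [CLM25] use Lyapunov functions to show that noise drives game dynamics close to pure strategies. The hitting time bound of [CLM25] holds in all games and is exponential in the inverse noise level. Finally, our last step is the martingale proof of Lundberg's ruin inequality [Ger73].

## 3 Preliminaries

**Notation:** Let $n\ge2$, let $\Delta_n$ be the probability simplex in $\mathbb R^n$, and let $\Delta=\Delta_n\times\Delta_n$. A *state* is a pair of allele frequency vectors $z=(x,y)\in\Delta\subset\mathbb R^{2n}$. It is *pure*, or monomorphic, if $x$ and $y$ each have one nonzero coordinate. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for an all-ones vector.

### 3.1 Dynamics with and without mutation

A fitness matrix $W$ is an $n\times n$ matrix with positive entries. The *mean fitness* is $\Phi(z)=x^TWy$, and we use this formula on all of $\mathbb R^{2n}$. *Selection* maps a state $z$ to $\hat z=(\hat x,\hat y)$, where
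$$\hat x_i=x_i\frac{(Wy)_i}{\Phi(z)},\qquad \hat y_j=y_j\frac{(W^Tx)_j}{\Phi(z)}.$$
Selection followed by *mutation* at rate $\tau\in[0,1/n]$ maps $z$ to
$$f(z)=(1-n\tau)\hat z+\tau\mathbf 1 .$$

### 3.2 The model

Fix $0<\delta\le1/n$. The *noise* $\xi\in\mathbb R^{2n}$ at a state $z$ is drawn as follows. A fair coin chooses a gene. The alleles of that gene that are present in $z$ receive equally many entries $+\delta$ and $-\delta$, in uniformly random order, with one entry $0$ if their number is odd. All other entries are $0$.

The noise has mean zero and affects only one gene. If $z$ is not pure, then with probability at least $1/2$ it has at least two nonzero entries. Hence, when $z$ is not pure,
$$\mathbb E\,\Phi(\hat z+\xi)=\Phi(\hat z),\qquad \mathbb E\,\|\hat z+\xi\|^2\ge\|\hat z\|^2+\delta^2. \tag{1}$$

One generation first forms $\tilde z(t+1)=f(z(t))+\xi$, with $\xi$ drawn at $z(t)$. It then *truncates*: coordinates below $\delta$ are set to zero and each gene's vector is renormalized. The result is $z(t+1)$. If $\tau=0$, a lost allele never returns, and a pure state is fixed under every $W$.

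**Model of environment change.** The environment $e(t)$ is a finite irreducible Markov chain with stationary distribution $\pi$, independent of the random choices that generate the noise. In each step it changes with probability at most $p\in(0,1)$. Environment $e$ has fitness matrix $W^e$, and the step from $t$ to $t+1$ uses $W^{e(t)}$.

**Population size.** Starting from $N^0\ge 1$, the size evolves by
$$N^t=N^{t-1}\cdot x(t)^TW^{e(t)}y(t).$$
The population *goes extinct* if $N^t<1$ for some $t$, and *survives* otherwise.

We make the following assumptions. Only the first is used for extinction.

* **(A1)** For every genotype $(i,j)$, $\prod_e (W^e_{ij})^{\pi_e}<1$. In particular $W_{\min}:=\min_{e,i,j}W^e_{ij}<1$.
* **(A2)** In each environment $e$, each gene has at most $b$ *bad* alleles, and the others are *good*. Every good row of $W^e$ has average at least $1+\beta$ and dominates every bad row entrywise. The same holds for columns.
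* **(A3)** $0<\beta\le2$, $\tau>0$, and $\dfrac bn+\dfrac\delta\tau\le\dfrac\beta8$.

Assumption (A3) is an explicit form of the conditions in [MPP+17] that $\beta$ is a small constant, $b\ll n\beta$ and $\delta=o(\tau)$.

We use two textbook facts [Dur19]. The *ergodic theorem* says that $\frac1t\sum_{s\le t}\varphi(e(s))\to\sum_e\pi_e\varphi(e)$ almost surely, for every real function $\varphi$. The *maximal inequality* says that a nonnegative supermartingale with $Y_0=1$ satisfies $\mathbb P[\sup_tY_t\ge\lambda]\le1/\lambda$ for every $\lambda>0$.

## 4 Overview of Proofs

*Without mutation.* Noise increases the homozygosity $\|z\|^2$ in expectation and leaves expected fitness unchanged. Selection can undo this increase only by moving the state, and moving the state raises fitness. So a weighted sum of the two quantities gains a fixed amount in expectation at each step. The sum is bounded, so an allele must soon be lost. Once the population is monomorphic, (A1) forces it to shrink.

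*With mutation.* Suppose that good alleles have total frequency at least $s$ in both genes, and that mean fitness is at least $(1+\beta)s^2$. Selection preserves both bounds, and mutation improves both by moving $s$ toward a limit near $1$. We apply this to $W$ with $W_{\min}$ subtracted from each entry. It shows that $\ln N^t$ grows at least linearly, apart from a bounded charge for each change of environment. The maximal inequality bounds the probability that these charges ever overtake the growth.

## 5 Rate of Convergence: No Mutation, Fixed Environment

Fix a fitness matrix $W$. The first lemma bounds the gain in fitness by the length of the selection step. It is one application of Jensen's inequality (Appendix A.1).

**Lemma 5.1.** *If $z,v\in\Delta$ have the same support, then, summing over that support,*
$$\ln\frac{\Phi(v)}{\Phi(z)}\ge\sum_k\hat z_k\ln\frac{v_k}{z_k}\qquad\text{and}\qquad\sum_kv_k\ln\frac{v_k}{z_k}\ge\frac12\|v-z\|^2. \tag{2}$$
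*In particular, $\Phi(\hat z)\ge\big(1+\frac12\|\hat z-z\|^2\big)\Phi(z)$.*

Next we add homozygosity to the potential.

**Lemma 5.2.** *Let $z$ be a state that is not pure and whose nonzero coordinates are all at least $\delta$. Put $M=\max\{W_{ij}:x_iy_j>0\}$ and*
$$V(v)=\|v\|^2+\frac{8\,\Phi(v)}{\delta^4M}.$$
*Then $\mathbb E\,V(\hat z+\xi)\ge V(z)+\delta^2/2$.*

*Proof.* Let $d=\|\hat z-z\|$. Since $\|z\|\le\sqrt2$, we have $\|\hat z\|^2\ge\|z\|^2-2\sqrt2\,d$. Since $\Phi(z)\ge\delta^2M$, Lemma 5.1 gives $\Phi(\hat z)-\Phi(z)\ge\delta^2Md^2/2$. By (1),
$$\mathbb E\,V(\hat z+\xi)-V(z)\ \ge\ \delta^2-2\sqrt2\,d+\frac{4d^2}{\delta^2}\ =\ \frac{\delta^2}2+\Big(\frac{2d}\delta-\frac\delta{\sqrt2}\Big)^2.\qquad\square$$

**Theorem 5.3 [Main 2].** *Let $\tau=0$, $0<\epsilon<1$ and $L=\lceil140\,n/\delta^6\rceil$. For every fitness matrix and every initial state, the dynamics reach a pure fixed point within $L\lceil\log_2(1/\epsilon)\rceil$ generations with probability at least $1-\epsilon$.*

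*Proof.* Suppose $z(0)$ is not pure. Define $M$ and $V$ from its support, and let $\sigma$ be the first time the support shrinks. For $1\le t<\sigma$ truncation does nothing, so $z(t)=\tilde z(t)$, Lemma 5.2 applies to $z(t)$, and $V(z(t))\ge0$.

For $1\le t\le\sigma$, the vector $\tilde z(t)$ vanishes outside the initial support. One of its halves is a probability vector, and the other has $\ell_1$-norm at most $1+n\delta\le2$. Thus $V(\tilde z(t))\le5+16\delta^{-4}\le17\delta^{-4}$. Summing the drift from time $1$ to time $\min(\sigma,t)$ gives
$$\frac{\delta^2}2\,\mathbb E[\min(\sigma,t)-1]\le17\delta^{-4}\qquad\text{for all }t\ge1 .$$
Hence $\mathbb E\,\sigma\le35\delta^{-6}$.

The support can shrink fewer than $2n$ times, so the expected time to reach a pure state is at most $70n\delta^{-6}$. By Markov's inequality, $L$ generations suffice with probability at least $1/2$, from any state. Repeat this $\lceil\log_2(1/\epsilon)\rceil$ times. $\square$

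Since $\gamma$ is at most the largest entry $W_{\max}$, this implies the bound $O\big(W_{\max}^4\,n\ln(2n/\epsilon)/(\delta^6\gamma^4)\big)$ of [MPP+17, Theorem 5.8].

## 6 Changing Environment: Extinction and Survival

### 6.1 Extinction without mutation

**Theorem 6.1 [Main 1a].** *Assume (A1) and $\tau=0$. For every initial state, environment and population size, the population goes extinct with probability one.*

*Proof.* Cut time into blocks of $L$ generations. Whatever the past, the environment is constant during the next block with probability at least $(1-p)^L$. Given this, the block ends in a pure state with probability at least $1/2$, by Theorem 5.3. So almost surely the state eventually becomes pure, say with genotype $(i,j)$, and stays there. The ergodic theorem, applied to all $n^2$ genotypes, then gives
$$\frac1t\ln N^t\longrightarrow\sum_e\pi_e\ln W^e_{ij}<0.\qquad\square$$

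### 6.2 Survival with mutation

Assume (A1)–(A3), and write $\mu=n\tau$ and $w=W_{\min}$. We first show that mean fitness recovers in a fixed environment, whatever the noise does.

**Lemma 6.2.** *Let $h=1+\beta-w$, $\kappa=1-\beta/8$ and $s_t=\kappa\big(1-(1-\mu)^t\big)$. In a fixed environment, for every initial state and every outcome of the noise,*
$$\Phi(z(t))\ge w+h\,s_t^2\qquad\text{for all }t\ge0 .$$

*Proof.* Let $A=W-w\mathbf 1\mathbf 1^T$. This matrix is nonnegative, its good rows and columns have average at least $h$, and $x^TAy=\Phi(z)-w$ on $\Delta$. The *good mass* of a vector is the sum of its good coordinates. We prove by induction that
$$x(t)\text{ and }y(t)\text{ have good mass at least }s_t,\qquad x(t)^TA\,y(t)\ge h\,s_t^2 .$$
This is trivial for $t=0$, where $s_0=0$. Assume it for $z=z(t)$.

Selection preserves both bounds. For the second, this is Lemma 5.1. For the first, domination implies that either every good allele has $(Wy)_i\ge\Phi(z)$, or every bad allele has $(Wy)_i\le\Phi(z)$. So either no good allele shrinks or no bad allele grows. The same holds for the other gene.

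Now consider mutation and noise. Since $\tau-\delta\ge\delta$, nothing is truncated. With $u=(\tau-\delta)\mathbf 1$ we have, coordinatewise,
$$x(t+1)\ge(1-\mu)\hat x+u,\qquad y(t+1)\ge(1-\mu)\hat y+u .$$
By (A3), the good mass of $u$ is at least $(n-b)(\tau-\delta)\ge\kappa\mu$ for either gene. So the new good masses are at least $(1-\mu)s_t+\kappa\mu=s_{t+1}$. Also, every good coordinate of $Au$ and of $A^Tu$ is at least $n(\tau-\delta)h\ge\kappa\mu h$. Therefore
$$
\begin{aligned}
x(t+1)^TA\,y(t+1)&\ge(1-\mu)^2\,\hat x^TA\hat y+(1-\mu)\big(\hat x^TAu+u^TA\hat y\big)+u^TAu\\
&\ge h\big[(1-\mu)^2s_t^2+2(1-\mu)s_t\,\kappa\mu+(\kappa\mu)^2\big]=h\,s_{t+1}^2.\qquad\square
\end{aligned}
$$

The constants in [MPP+17, Theorem 6.6] are
$$T=T_{thr}=\frac{6\ln(2n)}{n\tau\beta W_{\min}},\qquad c=\frac{n\tau W_{\min}}{\ln(2n)} .$$
Taking logarithms in Lemma 6.2 and summing a geometric series gives the following (Appendix A.2).

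**Corollary 6.3.** *In the setting of Lemma 6.2, for every $\ell\ge0$,*
$$2c\sum_{t=0}^{\ell-1}\ln\Phi(z(t))\ge\frac\ell T-1 .$$

**Theorem 6.4 [Main 1b].** *Assume (A1)–(A3) and $p<1/T$. For every initial state and environment, the probability of survival is at least*
$$1-(pT)^{\,2c\ln N^0-1}.$$
*In particular, if $p<1/(2T)$ and $c\ln N^0\ge1$, it is at least*
$$1-\Big(\frac{pT}{1-pT}\Big)^{c\ln N^0}>0. \tag{3}$$

*Proof.* Let $J_t$ be the number of changes of environment up to time $t$. The times $1,\dots,t$ split into at most $J_t+1$ runs in which the environment is constant. Applying Corollary 6.3 to each run gives
$$2c\ln N^t\ge2c\ln N^0+\frac tT-J_t-1. \tag{4}$$
Put $q=pT<1$ and $Y_t=(1/q)^{J_t-t/T}$. Then $Y_0=1$, and $Y_t$ is a supermartingale, because
$$\mathbb E\Big[\frac{Y_{t+1}}{Y_t}\,\Big|\,e(0),\dots,e(t)\Big]\le q^{1/T}\Big(1-p+\frac pq\Big)=q^{1/T}\Big(1+\frac{1-q}T\Big)\le\big(q\exp(1-q)\big)^{1/T}\le1 .$$
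By (4), $N^t<1$ forces $Y_t>(1/q)^{2c\ln N^0-1}$. By the maximal inequality, the probability that this ever happens is at most $q^{2c\ln N^0-1}$.

For (3), note that $2c\ln N^0-1\ge c\ln N^0$ and $q\le q/(1-q)<1$. $\square$

Theorems 6.1 and 6.4 together are Theorem 1.

## 7 Convergence with Mutation in a Fixed Environment

Applying (2) with $v=f(z)$ in place of $v=\hat z$ recovers [MPP+17, Theorem 7.2]. The proof is in Appendix A.3.

**Theorem 7.1 [Main 3].** *Fix $W$ and $0\le\tau\le1/n$. The function $P(z)=\Phi(z)^{1-n\tau}\prod_kz_k^\tau$ (with $0^0=1$) satisfies $P(f(z))>P(z)$ unless $f(z)=z$. Every orbit of $f$ converges to the set of fixed points. For $\tau>0$, these are the positive states such that, for all $i,j$,*
$$(1-n\tau)(Wy)_i=\Big(1-\frac\tau{x_i}\Big)\Phi(z),\qquad(1-n\tau)(W^Tx)_j=\Big(1-\frac\tau{y_j}\Big)\Phi(z).$$

## 8 Discussion on the Assumptions and an Example

### 8.1 On the parameters

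In [MPP+17], $\beta$ is a small constant (Section 8.1 there), $b\ll n\beta$ (Lemma 6.4) and $\delta=o(\tau)$ (Definition 3.1). These conditions imply (A3). The range $\beta\le2$ is also implicit in the original proof. It uses $(1-2n\tau)(1+\beta/2)\ge1+\beta/4$ for all $\tau<\beta/(16n)$, which holds exactly when $\beta\le2$.

We do not need the original hypotheses that $\tau\le\beta/(16n)$ and that the entries of each $W^e$ are distinct. Ties can prevent convergence to a pure state in the noiseless dynamics, but Theorem 5.3 shows that they are harmless once there is noise.

### 8.2 On the initial population size

Theorem 6.6 of [MPP+17] prints (3) with no condition on $N^0$. Its proof gives the exponent $\lfloor\log_dN^0\rfloor$ with $\ln d\approx1/c$ and then drops the floor, and its Section 8.3 asks that $N^0$ be large. With the exponent $\lfloor c\ln N^0\rfloor$, the lower bound follows from Theorem 6.4 for every $N^0\ge1$, since it is vacuous when $c\ln N^0<1$.

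With neither the floor nor a condition on $N^0$, the bound is false. Take two environments that switch with probability $p$, with
$$W^1=\begin{pmatrix}0.1&2.1\\2.2&0.2\end{pmatrix},\qquad W^2=\begin{pmatrix}2.1&0.1\\0.2&2.2\end{pmatrix}.$$
All assumptions hold with $\beta=0.1$, $b=0$, $\tau=10^{-3}$ and $\delta\le10^{-5}$. Start in environment $1$ with genotype $(1,1)$ and $N^0=2$. Unless the environment changes at once, mean fitness at time $1$ is below $0.11$, so $N^1<1$. The survival probability is therefore at most $p$, while (3) tends to $1$ as $p\to0$.

## 9 Conclusion and Open Problems

Theorem 1 rests on two one-step estimates, Lemmas 5.2 and 6.2. Neither requires any information about the mixed equilibria of the game. Two questions remain.

* What is the worst-case dependence on $\delta$ in Theorem 5.3? For $n=2$ and constant $W$, the frequencies perform lazy random walks, so the exponent lies between $2$ and $6$.
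* Theorem 6.4 uses only that selection does no harm. How much faster can the environment change if the gain from selection is also counted?

## Appendix A: Remaining Proofs

### A.1 Proof of Lemma 5.1

Write $v=(x',y')$. The numbers $Q_{ij}=x_iW_{ij}y_j/\Phi(z)$ form a probability distribution with marginals $\hat x$ and $\hat y$. By Jensen's inequality,
$$\ln\frac{\Phi(v)}{\Phi(z)}=\ln\sum_{i,j}Q_{ij}\frac{x'_iy'_j}{x_iy_j}\ \ge\ \sum_i\hat x_i\ln\frac{x'_i}{x_i}+\sum_j\hat y_j\ln\frac{y'_j}{y_j}.$$
This is the first inequality in (2).

Since $(r\ln r)''\ge1$ on $(0,1]$, Taylor's theorem gives $v_k\ln(v_k/z_k)\ge(v_k-z_k)+\frac12(v_k-z_k)^2$. Summing over $k$ gives the second inequality. For the last claim, take $v=\hat z$ and use $\exp(r)\ge1+r$. $\square$

### A.2 Proof of Corollary 6.3

Put $a=\beta/12\le1/6$, so that $2ca=1/T$. Since $\beta\le2$,
$$w+h\kappa^2\ge(1+\beta)\kappa^2\ge(1+\beta)(1-\beta/4)\ge1+\beta/4\ge\exp(a).$$
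Let $\rho_t=(1-(1-\mu)^t)^2\in[0,1]$. Lemma 6.2 gives $\Phi(z(t))\ge w+h\kappa^2\rho_t\ge(1-\rho_t)w+\rho_t\exp(a)$. By concavity of the logarithm,
$$\ln\Phi(z(t))\ge a-(1-\rho_t)(a-\ln w).$$
Summing geometric series, and using $r\le\exp(r-1)$, we have
$$\sum_{t\ge0}(1-\rho_t)=\frac2\mu-\frac1{\mu(2-\mu)}\le\frac3{2\mu},\qquad0<a-\ln w\le\frac{\exp(-5/6)}w .$$
Finally, $3\exp(-5/6)<1.31<\ln4\le\ln(2n)$. Therefore
$$\sum_{t=0}^{\ell-1}\ln\Phi(z(t))\ge a\ell-\frac{\ln(2n)}{2\mu w}=a\ell-\frac1{2c}.$$
Multiplying by $2c$ completes the proof. $\square$

### A.3 Proof of Theorem 7.1

Let $v=f(z)$. If $\tau>0$ and $z$ has a zero coordinate, then $v$ is positive and $P(v)>0=P(z)$. Otherwise $v$ and $z$ have the same support, and (2) gives
$$\ln\frac{P(v)}{P(z)}\ge\sum_k\big((1-n\tau)\hat z_k+\tau\big)\ln\frac{v_k}{z_k}=\sum_kv_k\ln\frac{v_k}{z_k}\ge\frac12\|v-z\|^2 .$$
This proves strict increase away from fixed points. Along an orbit the inequality applies from time $1$ on. Since $P$ is bounded, $\|f(z(t))-z(t)\|\to0$. By continuity every limit point of the orbit is fixed, and by compactness the orbit converges to the set of fixed points. The equations in the theorem are $f(z)=z$, rearranged. $\square$
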